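\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\mathrm{conv}}

\begin{document}

\title{A reverse Firey inequality for the mean width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $1\leq p\leq\infty$, and let $2^{1/q}$ be a quarter of the perimeter of the polar of the planar $\ell_p$ ball. We prove that the $q$th power of the mean width is subadditive under $L_p$ addition of origin-symmetric convex sets. The exponent is optimal in every dimension $d\geq 2$. For $p=2$ and $p=\infty$, we also find the best constant for any exponent and any number $n\leq d$ of summands. In the case $p=\infty$ we answer a question of Ambrus: for $q>2$ and a standard normal vector $\xi$, the maximum and the minimum of $\E\max_i|u_i\xi_i|$ subject to $\|u\|_q=1$ are attained only when the non-zero $|u_i|$ are equal.
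\end{abstract}

\maketitle

\section{Background and motivation}

By a {\em symmetric body} we mean a non-empty compact convex set $K=-K$ in $\R^d$, whose interior may be empty. Let $h_K$ be its support function. Up to a factor depending on $d$, the mean width of $K$ is the first intrinsic volume
\[
V_1(K)=\sqrt{2\pi}\;\E\, h_K(g),
\]
where $g$ is a standard normal vector in $\R^d$. For a segment, $V_1$ is the length; for a planar body, it is half of the perimeter.

For $1\leq p\leq\infty$, the $L_p$ sum $K+_pL$ of Firey \cite{Fi} is the body with support function $\|(h_K,h_L)\|_p$. It is the Minkowski sum for $p=1$, and $\conv(K\cup L)$ for $p=\infty$. The mean width case of Firey's inequality reads
\[
V_1(K+_pL)\geq \|(V_1(K),V_1(L))\|_p\,,
\]
with equality when $K$ and $L$ are dilates of each other. We ask for an estimate of the same form in the opposite direction.

\begin{problem}\label{pr1}
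Given $p$, find the largest $q$ such that all symmetric bodies satisfy
\[
V_1(K+_pL)^q\leq V_1(K)^q+V_1(L)^q\,.
\]
\end{problem}

The exponent $q=1$ is always admissible. Nothing better holds for sets which merely contain the origin, as the segments $[0,e_1]$ and $[-e_1,0]$ show.

Problem~\ref{pr1} is suggested by the work of Ambrus \cite{A} on orthogonal cross-polytopes, which are the $L_\infty$ sums of pairwise perpendicular segments. Let $\xi_1,\xi_2,\dots$ be independent standard normal variables, and for $u\in\R^n_+$ put
\[
N_p(u)=\sqrt{\frac\pi2}\;\E\|(u_1\xi_1,\dots,u_n\xi_n)\|_p\,,\qquad
W_{p,k}=N_p(\underbrace{1,\dots,1}_k)\,.
\]
Then $2N_p(u)$ is the first intrinsic volume of the $L_p$ sum of the segments $[-u_ie_i,u_ie_i]$, and $W_{p,1}=1$. Ambrus proved that $N_\infty(u)\leq\|u\|_2$, with equality for $n=2$, and he removed the orthogonality assumption by means of \v{S}id\'ak's inequality. Thus the exponent $2$ is the right one for convex hulls of segments. He went on to pose the following question.

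\begin{problem}[Ambrus]\label{pr2}
Find the extrema of $N_p(u)/\|u\|_q$ on $\R_+^n\setminus\{0\}$.
\end{problem}

Let us call $u$ {\em flat} if its non-zero coordinates are equal. In \cite{A}, Problem~\ref{pr2} is solved for $p=\infty$ and $q\leq2$, and it is left open whether the extremal vectors are flat for $p=\infty$ and $q>2$. Ambrus also describes the case $n=p=2$, where the minimisers need not be flat, and remarks without proof that other values of $p$ behave similarly. A related problem, with $q=2$ and without absolute values, is studied from the algorithmic side in \cite{PSTW}.

We show that the answer to Problem~\ref{pr1} is the number $q_p$ defined by
\begin{equation}\label{qp}
2^{1/q_p}=W_{p,2}=\int_0^{\pi/2}\|(\cos\varphi,\sin\varphi)\|_p\,d\varphi\,.
\end{equation}
For instance, $q_1=1$, $q_2=\log2/\log(\pi/2)\approx1.535$, and $q_\infty=2$.

\begin{theorem}\label{th1}
Let $1\leq p\leq\infty$. For any symmetric bodies $K,L\subset\R^d$,
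\[
V_1(K+_pL)^{q_p}\leq V_1(K)^{q_p}+V_1(L)^{q_p}\,.
\]
Suppose that $K,L\neq\{0\}$. For $1<p<\infty$, equality holds exactly when $K$ and $L$ are perpendicular segments of the same length; for $p=\infty$, exactly when they are perpendicular segments. If $d\geq2$, the exponent cannot be increased.
\end{theorem}

Already the case of perpendicular segments is not obvious. It states that if $1/p+1/r=1$, then the Lam\'e curve $|x/a|^r+|y/b|^r=1$ has length at most $4(a^{q_p}+b^{q_p})^{1/q_p}$. For ellipses, this is a theorem of Alzer and Qiu \cite{AQ}; I have not found it in the literature for any other $p\in(1,\infty)$. Applying Theorem~\ref{th1} repeatedly to a sum of segments, we extend the upper bound of \cite{A} to every $p$, with the exact range of exponents.

\begin{cor}
Let $1\leq p\leq\infty$ and $n\geq2$. Every centred Gaussian vector $X$ in $\R^n$ satisfies
\[
\E\|X\|_p\leq\Big(\sum_{i=1}^n(\E|X_i|)^{q_p}\Big)^{1/q_p}.
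\]
The vector $(1,0,\dots,0)$ is a maximiser in Problem~\ref{pr2} if and only if $q\leq q_p$.
\end{cor}

Above the critical exponent, a constant larger than $1$ is needed. We determine it for the two values of $p$ discussed in \cite{A}.

\begin{theorem}\label{th2}
Let $p\in\{2,\infty\}$ and $0<q<\infty$. For any symmetric bodies $K_1,\dots,K_n\subset\R^d$,
\[
V_1(K_1+_p\dots+_pK_n)\leq\max_{1\leq k\leq n}\frac{W_{p,k}}{k^{1/q}}\cdot\Big(\sum_{i=1}^nV_1(K_i)^q\Big)^{1/q},
\]
and the constant is optimal if $d\geq n$. Unless $(p,q)=(\infty,2)$, every maximiser in Problem~\ref{pr2} is flat.
\end{theorem}

\begin{theorem}\label{th3}
For $p=\infty$ and $2<q<\infty$, the minimum in Problem~\ref{pr2} equals $\min\{1,\,n^{-1/q}\,W_{\infty,n}\}$. Every minimiser is a multiple of a coordinate vector or of $(1,\dots,1)$.
\end{theorem}

Together, Theorems~\ref{th2} and~\ref{th3} answer the flatness question of Ambrus affirmatively.

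The passage from bodies to perpendicular segments is a short consequence of two deep results, and this step alone gives the case $p=\infty$ of Theorem~\ref{th1}. Let $A,B\subset\R^d$ be closed, convex and origin-symmetric. Royen's correlation inequality \cite{R} (see also \cite{LM}) states that
\begin{equation}\label{gci}
\P(g\in A\cap B)\geq\P(g\in A)\,\P(g\in B)\,.
\end{equation}
The S-inequality of Lata{\l}a and Oleszkiewicz \cite{LO} states that if $S$ is a symmetric slab with $\P(g\in A)=\P(g\in S)$, then
\begin{equation}\label{sineq}
\P(g\in\lambda A)\geq\P(g\in\lambda S)\quad\textrm{for every }\lambda\geq1\,.
\end{equation}

For finite $p$, the main task is the inequality for Lam\'e curves. We write both of its sides as the expectation of one and the same function of a series of exponential variables, and then compare the coefficients of the two series. The representation of the planar $\ell_p$ norm as an expected maximum is taken from \cite{MS}, and the multiplication of such representations is that of Falk \cite{Fa}. The mixture formula behind Lemma~\ref{lmix} is a special case of a result of Barndorff-Nielsen, Kent and S{\o}rensen \cite{BKS}. Differentiation with respect to the coefficients, followed by a likelihood ratio argument, is familiar from the study of sums of gamma variables, see \cite{SB} and \cite{Y}. For Theorems~\ref{th2} and~\ref{th3}, we start from the integral formula and the Lagrange conditions used in \cite{A}, and add a second-order analysis.

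\section{Proofs}

Our first lemma reduces the geometric statements to Problem~\ref{pr2}.

\begin{lemma}\label{lred}
Let $1<p\leq\infty$, let $K_1,\dots,K_n$ be symmetric bodies, and let $u_i=V_1(K_i)/2$. Then
\[
V_1(K_1+_p\dots+_pK_n)\leq2N_p(u)\,.
\]
If $n=2$ and $u_1,u_2>0$, equality holds exactly for perpendicular segments.
\end{lemma}

\begin{proof}
We may assume that every $u_i$ is positive. Let $X_i=h_{K_i}(g)$, and let $X'$ have independent coordinates with the same laws as the $X_i$. By \eqref{gci},
\begin{equation}\label{orth}
\P(X_1\leq t_1,\dots,X_n\leq t_n)\geq\prod_i\P(X_i\leq t_i)\,.
\end{equation}
It follows that $\E\|X\|_p\leq\E\|X'\|_p$. For $p=\infty$ this is immediate. For $p<\infty$, integrating \eqref{orth} gives $\E\exp(-t\|X\|_p^p)\geq\E\exp(-t\|X'\|_p^p)$ for $t>0$, and $r^{1/p}$ is a positive multiple of $\int_0^\infty(1-e^{-tr})\,t^{-1-1/p}\,dt$.

Now fix $i$, and let $\Delta(t)=\P(X_i\leq t)-\P(u_i|\xi_i|\leq t)$. The two variables have the same mean, so $\int_0^\infty\Delta=0$. By \eqref{sineq}, if $\Delta(t)\geq0$ for some $t>0$, then $\Delta\geq0$ on $[t,\infty)$. Hence there is a $t_0\geq0$ such that $\Delta\leq0$ on $(0,t_0)$ and $\Delta\geq0$ on $(t_0,\infty)$. For a convex Lipschitz function $\psi$ on $[0,\infty)$ with right derivative $\psi'$, we get
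\begin{equation}\label{cx}
\E\psi(u_i|\xi_i|)-\E\psi(X_i)=\int_0^\infty(\psi'(t)-\psi'(t_0))\,\Delta(t)\,dt\geq0\,.
\end{equation}
Replacing the coordinates of $X'$ by $u_i|\xi_i|$ one at a time proves the inequality.

Suppose that $n=2$ and equality holds. Replacing $X_2'$ first, we see that \eqref{cx} is an equality for $i=1$ and the strictly convex function $\psi(x)=\E\|(x,u_2\xi_2)\|_p$. Thus $X_1$ has the law of $u_1|\xi_1|$. If $K_1$ contained a two-dimensional disc, we would have $\P(X_1\leq t)=O(t^2)$ as $t\to0$. So $K_1$ is a segment, and so is $K_2$ by symmetry. We may then write $X_1=u_1|\xi_1|$ and $X_2=u_2|r\xi_1+\sqrt{1-r^2}\,\xi_2|$. If $r\neq0$, then $\P(X_2\leq t_2\mid\xi_1)$ is a non-increasing, non-constant function of $|\xi_1|$. This makes \eqref{orth} strict for all $t_1,t_2>0$, and so $\E\|X\|_p<\E\|X'\|_p$. Therefore $r=0$.
\end{proof}

For $0<\rho\leq1$ and $t\geq0$, introduce the Black--Scholes function
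\[
H_\rho(t)=\E\max\big\{1,\rho\, e^{\sqrt t\,\xi_1-t/2}\big\}\,.
\]
It satisfies $1\leq H_\rho<2$, and differentiation gives
\begin{equation}\label{vega}
H_\rho'(t)=\sqrt{\frac{\rho}{8\pi t}}\,\exp\Big(-\frac{\log^2\rho}{2t}-\frac t8\Big)\,.
\end{equation}
Let $\eps_0,\eps_1,\dots$ be independent exponential variables of mean $1$, independent of the $\xi_i$. For a positive summable sequence $w=(w_j)_{j\geq1}$, put
\[
T(w)=\sum_{j\geq1}w_j\eps_j\,,\qquad J_\rho(w)=\E H_\rho(T(w))\,.
\]
For $1<r<\infty$, let $w^{(r)}$ be the sequence with terms $2/(rj(rj-1))$.

\begin{lemma}\label{lmix}
Let $1<p,r<\infty$ and $0<\rho\leq1$, and let $w$ list all the terms of $w^{(2)}$ and $w^{(p)}$, with multiplicity, in non-increasing order. Then
\[
\|(1,\rho)\|_r=J_\rho(w^{(r)})\quad\textrm{and}\quad N_p(1,\rho)=J_\rho(w)\,.
\]
\end{lemma}

\begin{proof}
Let $\Lambda_r>0$ have the distribution function
\[
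\P(\Lambda_r\leq x)=\frac d{dx}\|(x,1)\|_r=\Big(\frac{x^r}{1+x^r}\Big)^{1-1/r}.
\]
A beta integral and Euler's product for $\Gamma$ show that for $0\leq z\leq1$,
\[
\E\Lambda_r^z=\frac{\Gamma(1-\frac zr)\,\Gamma(1-\frac{1-z}r)}{\Gamma(1-\frac1r)}
=\prod_{j\geq1}\frac{rj(rj-1)}{rj(rj-1)+z(1-z)}=\E\,e^{-z(1-z)T/2},
\]
where $T=T(w^{(r)})$. These moments determine the law, so $\Lambda_r$ is distributed as $\exp(\sqrt T\,\xi_1-T/2)$. In particular, $\E\Lambda_r=1$. The functions $\E\max\{x,\Lambda_r\}$ and $\|(x,1)\|_r$ agree at $x=0$ and have the same derivative. By homogeneity, $\|(1,x)\|_r=\E\max\{1,x\Lambda_r\}$ for all $x>0$, which gives the first formula.

If $\varphi$ has density $\cos\varphi$ on $(0,\pi/2)$, then $\tan\varphi$ has the law of $\Lambda_2$. Using polar coordinates, and taking the two factors below independent, we obtain
\[
N_p(1,\rho)=\int_0^{\pi/2}\|(1,\rho\tan\varphi)\|_p\cos\varphi\,d\varphi=\E\max\{1,\rho\Lambda_2\Lambda_p\}\,.
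\]
Finally, $\Lambda_2\Lambda_p$ is distributed as $\exp(\sqrt T\,\xi_1-T/2)$, where $T$ is now the sum of independent copies of $T(w^{(2)})$ and $T(w^{(p)})$.
\end{proof}

The same computation with $p=\infty$ recovers the identity
\begin{equation}\label{pyth}
N_\infty(1,\rho)=\E\max\{1,\rho\Lambda_2\}=\sqrt{1+\rho^2}\qquad(\rho>0)\,.
\end{equation}

\begin{lemma}\label{lcomp}
Let $w\neq w'$ be positive, non-increasing, summable sequences. Suppose that for some $m\geq1$, we have $w_j'\geq w_j$ for $j\leq m$, and $w_j'\leq w_j$ for $j>m$. If $J_1(w)=J_1(w')$, then $J_\rho(w)<J_\rho(w')$ for every $0<\rho<1$.
\end{lemma}

\begin{proof}
For $x,y\in[0,1]$, let
\[
v(x,y)=w+x\,(w'-w)_+-y\,(w'-w)_-\,.
\]
Since $J_1$ is strictly increasing in each coordinate and $J_1(w)=J_1(w')$, neither the positive nor the negative part of $w'-w$ vanishes. By \eqref{vega}, $H_\rho'(T(v))\leq(w_1\eps_1)^{-1/2}$. Dominated convergence shows that $J_\rho(v(x,y))$ is continuously differentiable, and that the chain rule may be applied term by term. For $\rho=1$, the derivative in $x$ is positive, the derivative in $y$ is negative, and
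\[
J_1(v(x,0))\geq J_1(w)=J_1(w')\geq J_1(v(x,1))\,.
\]
Thus the equation $J_1(v(x,y))=J_1(w)$ defines an increasing $C^1$ function $y(x)$ with $y(0)=0$ and $y(1)=1$. We show that $J_\rho$ increases along this curve.

Fix a point $v$ of the curve with $0<x<1$, and write $T=T(v)$. As $te^{-t}$ is the density of $\eps_0+\eps_j$,
\[
\partial_jJ_\rho(v)=\E\,\eps_jH_\rho'(T)=\E H_\rho'(T+v_j\eps_0)=\chi(v_j)\,\partial_jJ_1(v)\,,
\]
where
\[
\chi(c)=\frac{\E H_\rho'(T+c\,\eps_0)}{\E H_1'(T+c\,\eps_0)}\,.
\]
We claim that $\chi$ is strictly increasing. Being a limit of sums of independent exponential variables, $T$ has a log-concave density $f$. The density of $T+c\,\eps_0$ is
\[
f_c(t)=\int_0^\infty f(t-z)\,c^{-1}e^{-z/c}\,dz\,.
\]
The kernels $f(t-z)$ and $e^{-z/c}$ are totally positive of order $2$, hence so is their composition \cite{K}. In other words, $f_{c'}/f_c$ is non-decreasing on $(0,\infty)$ when $c'>c$. It is not constant, because the means differ. Now $\chi(c)$ is the average of the strictly increasing function $H_\rho'/H_1'=\sqrt\rho\,\exp(-\log^2\rho/2t)$ with respect to the weight $H_1'f_c$, and the claim follows.

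Let a dot denote differentiation along the curve. Since $\sum_j\dot v_j\,\partial_jJ_1=0$,
\[
\dot J_\rho=\sum_j\dot v_j\,\big(\chi(v_j)-\chi(w_m)\big)\,\partial_jJ_1\,.
\]
For $j\leq m$ we have $\dot v_j\geq0$ and $v_j\geq w_m$, and for $j>m$ both inequalities are reversed. So all the terms are non-negative, and those with $w_j'>w_j$ are positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Two perpendicular segments of equal length show that the exponent cannot exceed $q_p$. The case $p=1$ is trivial, and the case $p=\infty$ follows from Lemma~\ref{lred} and \eqref{pyth}. Let $1<p<\infty$ and $q=q_p$. By Lemma~\ref{lred}, homogeneity and \eqref{qp}, it suffices to prove that
\begin{equation}\label{lame}
N_p(1,\rho)<\|(1,\rho)\|_{q_p}\quad\textrm{for }0<\rho<1\,.
\end{equation}

Put $a=\min\{2,p\}$ and $b=\max\{2,p\}$. Lemma~\ref{lmix} and $H_1<2$ give $2^{1/a}<W_{p,2}<2$, that is, $1<q<a$. We also need the estimate
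\begin{equation}\label{qlow}
\frac1q\leq\frac1a+\frac1{2b}\,.
\end{equation}
Note that $W_{\infty,2}=2^{1/2}$ and $W_{2,2}=\pi/2<2^{3/4}$. If $p\leq2$, then
\[
W_{p,2}\leq2^{1/p-1/2}\,W_{2,2}\leq2^{1/p+1/4},
\]
while for $p\geq2$, H\"older's inequality gives
\[
W_{p,2}\leq W_{2,2}^{2/p}\,W_{\infty,2}^{1-2/p}\leq2^{1/2+1/(2p)}.
\]
This proves \eqref{qlow}.

Let $c_1\leq c_2\leq\dots$ be obtained by merging the progressions $a,2a,\dots$ and $b,2b,\dots$, with multiplicity. The sequence $w$ of Lemma~\ref{lmix} has the terms $2/(c_j(c_j-1))$. The number of indices $i$ with $c_i\leq qj$ is
\[
n_j=\lfloor qj/a\rfloor+\lfloor qj/b\rfloor\,.
\]
If $qj<b$, then $n_j=\lfloor qj/a\rfloor<j$, and so $c_j>qj$. This applies in particular to $j=1$. If $x=qj/b\geq1$, then \eqref{qlow} yields
\[
qj/a\geq j-x/2\geq j-\lfloor x\rfloor\,,
\]
so $n_j\geq j$, and $c_j\leq qj$. Hence $w$ and $w'=w^{(q)}$ have the sign pattern required in Lemma~\ref{lcomp}. The condition $J_1(w)=J_1(w')$ is the definition of $q_p$, and \eqref{lame} follows.
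\end{proof}

For the rest of this section, $p\in\{2,\infty\}$. Let
\[
\Psi(\tau)=\begin{cases}\P(|\xi_1|\leq e^\tau)&\textrm{if }p=\infty,\\[2pt]
\E\exp(-e^{-2\tau}\xi_1^2/2)=(1+e^{-2\tau})^{-1/2}&\textrm{if }p=2.\end{cases}
\]
Writing $u_i=e^{s_i}$, we have, with a constant $C_p>0$,
\begin{equation}\label{int}
N_p(u)=C_p\int_\R\Big(1-\prod_i\Psi(\tau-s_i)\Big)e^\tau d\tau\,.
\end{equation}
For $p=\infty$ this is the tail formula for the mean. For $p=2$ it holds because $\int_0^\infty(1-e^{-r^2/2x^2})\,dx$ is proportional to $r\geq0$.

Put $\eta=\Psi'/\Psi$. Then $1/\eta(\tau)$ equals
\[
\int_0^1\exp\big((1-z^2)e^{2\tau}/2\big)\,dz\quad\textrm{if }p=\infty,\qquad 1+e^{2\tau}\quad\textrm{if }p=2\,.
\]
Since sums of log-convex functions are log-convex, $\eta$ is log-concave. It decreases strictly from $1$ to $0$. Moreover, $\eta$ and its derivatives are bounded, and they are $O(e^{-2\tau})$ as $\tau\to\infty$; this justifies the differentiations below. Given $s=(s_i)$, define
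\[
\omega(\tau)=C_p\,e^\tau\prod_i\Psi(\tau-s_i)\,,\qquad A(x)=A(x;s)=\int_\R\eta(\tau-x)\,\omega(\tau)\,d\tau\,.
\]
With $\eta_i=\eta(\,\cdot-s_i)$, formula \eqref{int} gives
\begin{equation}\label{der}
\frac{\partial N_p}{\partial s_i}=A(s_i)\,,\qquad
\frac{\partial^2N_p}{\partial s_i\partial s_j}=\delta_{ij}A'(s_i)-\int_\R\eta_i\eta_j\,\omega\,.
\end{equation}
The function $A$ is strictly increasing, and
\begin{equation}\label{logA}
(\log A)''<0\,.
\end{equation}
Indeed, $(\log A)'(x)$ is the mean of $\omega'/\omega=1+\sum_i\eta_i$ under the probability density $\eta(\tau-x)\omega(\tau)/A(x)$. Its derivative is the covariance of this strictly decreasing function and the non-decreasing, non-constant function $-(\eta'/\eta)(\tau-x)$.

\begin{lemma}\label{ltwo}
Let $p\in\{2,\infty\}$ and $0<q<\infty$, and let $u$ be a maximiser or a minimiser in Problem~\ref{pr2} which is not flat. Up to scaling, permutation and deletion of zeros, $u=(1,\dots,1,\rho)$, where $0<\rho<1$ for a maximiser, and $\rho>1$ for a minimiser.
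\end{lemma}

\begin{proof}
Delete the zero coordinates, and normalise so that $\sum e^{qs_i}=1$. By \eqref{der}, the Lagrange condition is $A(s_i)=\lambda e^{qs_i}$ for all $i$. By \eqref{logA}, the function $\log A(x)-qx$ takes the value $\log\lambda$ at most twice. Thus the $s_i$ take exactly two values, and $d_i=A'(s_i)-qA(s_i)$ is positive at the smaller and negative at the larger one. The Hessian of the Lagrangian $N_p-(\lambda/q)\sum e^{qs_i}$ is the quadratic form
\[
\sum_id_iv_i^2-\int_\R\Big(\sum_iv_i\eta_i\Big)^2\omega\,.
\]
If $s_i=s_j$ with $i\neq j$, then $v=e_i-e_j$ is tangent to the constraint, and the form takes the value $2d_i$ on it. So the smaller value cannot be repeated at a maximum, and the larger value cannot be repeated at a minimum.
\end{proof}

It remains to study $F(\rho)=N_p(1,\dots,1,\rho)$, where the number of ones is $k\geq1$. For $\rho=e^s$, put
\[
\theta=\frac{k\rho F'}{F-\rho F'}\,,\qquad D(s)=\log\theta\,.
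\]
By \eqref{der} and Euler's identity, $\rho F'=A(s)$ and $F-\rho F'=kA(0)$, where $A$ belongs to the point $(0,\dots,0,s)$. In particular, $D(0)=0$. Furthermore,
\begin{equation}\label{sign}
\frac d{ds}\log\frac{F(\rho)}{(k+\rho^q)^{1/q}}=\frac\theta{k+\theta}-\frac{\rho^q}{k+\rho^q}\,,
\end{equation}
which has the sign of $D(s)-qs$. We also have $D'=1+\sigma$, where
\[
\sigma=\alpha+\beta\,,\qquad\alpha=\frac{\rho F''}{F'}\,,\qquad\beta=\frac{\rho^2F''}{F-\rho F'}=\frac{\alpha\theta}k\,.
\]

\begin{lemma}\label{linf}
If $p=\infty$ and $k\geq2$, then $D$ is strictly concave on $\R$.
\end{lemma}

\begin{proof}
We use the variable $y=1/\rho$, and show that $\sigma$ is strictly increasing in $y$. Let $M=\max_{i\leq k}|\xi_i|$. Differentiating $F=\sqrt{\pi/2}\;\E\max\{M,\rho|\xi_{k+1}|\}$, we find that $F'(\rho)=P(y)$ and $F(\rho)-\rho F'(\rho)=Q(y)$, where
\[
P(y)=\E\,e^{-y^2M^2/2},\qquad Q(y)=\E\,M\int_0^{yM}e^{-t^2/2}dt\,.
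\]
From now on, primes on $P,Q,\alpha,\beta,\sigma$ refer to $y$. We have
\[
Q'=\E\,M^2e^{-y^2M^2/2}=-\frac{P'}y\,,\qquad\alpha=-\frac{yP'}P\,,\qquad\beta=\frac{yQ'}Q=\frac{\alpha P}{yQ}\,.
\]
The density $\mu$ of $M$ satisfies $(t\mu(t))'=(\zeta(t)-t^2)\mu(t)$, where the function $\zeta(t)=1+(k-1)\eta(\log t)$ is strictly decreasing and at least $1$. Multiplying by $e^{-y^2t^2/2}$ and integrating by parts, we obtain
\begin{equation}\label{ibp}
(1+y^2)\,Q'(y)=\E\,\zeta(M)e^{-y^2M^2/2}=:Z(y)\,.
\end{equation}

We draw two conclusions. First, $\alpha=\frac{y^2}{1+y^2}\cdot\frac ZP$. The derivative of $Z/P$ is $-y$ times the covariance of $\zeta(M)$ and $M^2$ under the weight $e^{-y^2M^2/2}/P$, so it is positive. Hence
\[
\kappa:=\frac{y\alpha'}\alpha>\frac2{1+y^2}\,.
\]
Second, $\zeta\geq1$ implies that $-yZ'\geq y^2Q'$, so $(Q-yZ)'\geq(1+y^2)Q'-Z=0$. Thus $Q\geq yZ$, which by \eqref{ibp} means that
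\[
\beta\leq\frac1{1+y^2}\,.
\]
Logarithmic differentiation of $\beta=\alpha P/(yQ)$ gives $y\beta'=\beta(\kappa-1-\sigma)$. Therefore
\begin{equation}\label{ode}
y\sigma'=\kappa\sigma-\beta(1+\sigma)>\frac{\sigma-1}{1+y^2}\,.
\end{equation}
This says that $(\sigma-1)\sqrt{1+y^2}/y$ is strictly increasing. As $y\to0$, we have $\alpha=O(y^2)$ and $\beta=1+O(y^2)$, so this function tends to $0$. Consequently $\sigma>1$, and \eqref{ode} yields $\sigma'>0$.
\end{proof}

\begin{lemma}\label{leuc}
If $p=2$ and $k\geq2$, then $D$ is strictly concave on $(-\infty,0]$.
\end{lemma}

\begin{proof}
Here primes refer to $s$, and we must show that $\sigma'<0$. We begin at $s=0$. The function $\ell=\log A(x;s_1,\dots,s_{k+1})$ is symmetric in the $s_i$, and adding $h$ to all of its arguments increases it by $h$. Hence $\ell_{xx}+(k+1)\ell_{xs_{k+1}}=0$ at the origin. Since $D(s)=\ell(s;0,\dots,0,s)-\ell(0;0,\dots,0,s)$, inequality \eqref{logA} gives
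\begin{equation}\label{atzero}
\sigma'(0)=D''(0)=\ell_{xx}+2\ell_{xs_{k+1}}=\frac{k-1}{k+1}\,\ell_{xx}<0\,.
\end{equation}

Let $s<0$, so that $\theta=A(s)/A(0)<1$. By \eqref{der}, $\beta A(0)=\int\eta_1\eta_{k+1}\,\omega>0$. The partial fraction identity $(1-\rho^2)\,\eta_1\eta_{k+1}=\eta_{k+1}-\rho^2\eta_1$ then leads to
\[
\theta=\rho^2+(1-\rho^2)\beta\,.
\]
It follows that $\beta<\theta$. With $\gamma=\beta/\theta=\alpha/k$, we thus have $0<\beta<\gamma<1$ and
\[
\sigma=\beta+k\gamma\,,\qquad\frac\beta\gamma=e^{D(s)},\qquad\frac\beta{1-\beta}\cdot\frac{1-\gamma}\gamma=e^{2s}.
\]
Put $X=-\gamma'/\gamma$, $Y=\beta'/\beta$, $b=1/(1-\beta)$ and $c=1/(1-\gamma)$, so that $1<b<c$. Logarithmic differentiation of the last two identities gives
\begin{equation}\label{XY}
X+Y=1+\sigma\,,\qquad cX+bY=2\,.
\end{equation}
Solving this system and substituting in $\sigma'=\beta Y-k\gamma X$, we arrive at
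\begin{equation}\label{sig}
(c-b)\,\sigma'=(1+\sigma)(\beta c+k\gamma b)-2\sigma\,.
\end{equation}

Suppose that $\sigma'=0$ at some $s<0$. There $\beta Y=k\gamma X$, so \eqref{XY} shows that $X,Y>0$ and $1+\sigma<2$. Moreover, $k\gamma'=-\beta'<0$. Differentiating \eqref{sig} at this point yields
\[
(c-b)\,\sigma''=(1+\sigma)\,\beta'\,\Big(c^2\Big(1-\frac\sigma k\Big)-b^2(1-\sigma)\Big)>0\,.
\]
But by \eqref{atzero}, $\sigma'$ would have a largest negative zero, and would be negative to the right of it. This is a contradiction.
\end{proof}

The last lemma compares the flat vectors with each other.

\begin{lemma}\label{lk}
For $p\in\{2,\infty\}$, $\log W_{p,k}$ is a strictly concave function of $\log k$.
\end{lemma}

\begin{proof}
Use \eqref{int} to define $W_{p,k}=C_p\int(1-\Psi^k)\,e^\tau d\tau$ for all real $k>0$. The function $-\log\Psi(\tau)=\int_\tau^\infty\eta$ is log-concave, since $\eta$ is. So $\log(-\log\Psi)$ is a decreasing concave bijection of $\R$, and its inverse $\phi$ is concave. As $\Psi^k$ is the distribution function of $\phi(\log\eps_0-\log k)$,
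\[
\frac{W_{p,k}}{C_p}=\int_\R e^{\phi(z-\log k)}\,e^{z-e^z}dz=k\int_0^\infty e^{\phi(\log t)}e^{-kt}dt\,.
\]
The first integral is a convolution of log-concave functions, so $\log W_{p,k}$ is concave in $\log k$. The second shows that it is real analytic. Hence it is strictly concave, unless $W_{p,k}$ is a power of $k$, necessarily $k^{1/q_p}$. This is excluded by $W_{2,k}=O(\sqrt k)$ and $W_{\infty,k}=O(\sqrt{\log k})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
A maximiser $u$ in Problem~\ref{pr2} exists by compactness. Suppose that it is not flat. By Lemma~\ref{ltwo}, we may take $u=(1,\dots,1,e^{s_0})$, with $k$ ones and $s_0<0$. By \eqref{sign}, the function $D(s)-qs$ vanishes at $s_0$, and it also vanishes at $0$. If $k\geq2$, it is positive in between by Lemmas~\ref{linf} and~\ref{leuc}. Then the quotient $N_p/\|\cdot\|_q$ is larger at $s=0$ than at $s_0$, which is impossible.

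Hence $k=1$. If $p=2$, then \eqref{lame} gives
\[
\frac{N_2(u)}{\|u\|_q}<\frac{\|u\|_{q_2}}{\|u\|_q}\leq\max\big\{1,\,2^{1/q_2-1/q}\big\}\,,
\]
and the right hand side is the value of the quotient at $(1,0)$ or at $(1,1)$. This is again impossible. If $p=\infty$, then $D(s)=2s$ by \eqref{pyth}, so $q=2$, and the quotient equals $1=W_{\infty,1}$.

In every case, the maximum is therefore $\max_{k\leq n}k^{-1/q}W_{p,k}$. Lemma~\ref{lred} now gives the inequality. It is sharp for $k$ pairwise perpendicular segments of equal length together with $n-k$ copies of $\{0\}$, where $k$ is a maximising index.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Suppose that a minimiser is not flat. By Lemma~\ref{ltwo}, we may write it as $(1,\dots,1,e^{s_0})$, with $k$ ones and $s_0>0$, and \eqref{sign} gives $D(s_0)=qs_0$. If $k=1$, then $D(s)=2s$, contrary to $q>2$. If $k\geq2$, then $D(s)>qs$ on $(0,s_0)$ by Lemma~\ref{linf}, so the quotient is smaller at $s=0$ than at $s_0$. Thus all minimisers are flat. By Lemma~\ref{lk}, the minimum of $k^{-1/q}W_{\infty,k}$ over $1\leq k\leq n$ can be attained only at $k=1$ or $k=n$.
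\end{proof}

\section{Further remarks}

Lemma~\ref{lk} also tells which $k$ is optimal in Theorem~\ref{th2}. For $p\in\{2,\infty\}$, it shows that the numbers
\[
q_{p,k}=\frac{\log(1+1/k)}{\log(W_{p,k+1}/W_{p,k})}
\]
are strictly increasing in $k$. Put $q_{p,0}=0$. For $q_{p,k-1}<q<q_{p,k}$, the maximisers have exactly $\min\{k,n\}$ non-zero coordinates. The first thresholds are approximately $1.535$ and $1.679$ for $p=2$, and $2$ and $2.508$ for $p=\infty$.

This describes the transition which was anticipated in \cite{A} for $p=\infty$. As $q$ grows beyond $2$, the orthogonal cross-polytope of largest mean width stays regular within its linear hull, and gains one dimension at a time. The one of smallest mean width changes only once: at $q=\log n/\log W_{\infty,n}$, it jumps from the regular $n$-dimensional cross-polytope to a segment.

It seems likely that the inequality of Theorem~\ref{th2} is valid for every $p$, but I have not been able to prove this. For the remaining values of $p\in(1,\infty)$, it holds in three cases. For $q\leq q_p$, it follows from Theorem~\ref{th1}. For $n=2$ and any $q$, it follows from Theorem~\ref{th1} by comparing $\|\cdot\|_{q_p}$ with $\|\cdot\|_q$. For $q\geq p$, it follows from Lemma~\ref{lred}, since $N_p$ is a symmetric concave function of $(u_1^p,\dots,u_n^p)$, and hence
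\[
N_p(u)\leq W_{p,n}\,n^{-1/p}\|u\|_p\leq W_{p,n}\,n^{-1/q}\|u\|_q\,.
\]
The range $n\geq3$, $q_p<q<p$ is thus the only one left open for these $p$. Formula \eqref{int} persists there with $\Psi(\tau)=\E\exp(-e^{-p\tau}|\xi_1|^p)$, and our argument would go through given the log-concavity of $\eta$ and an analogue of Lemma~\ref{leuc}.

\end{document}
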